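# On the Role of the Inner Dimension in Distributionally Robust Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributionally robust compositional optimization, an adversary reweights $n$ losses that see the model only through one shared inner map with $p\le n$ outputs. Existing complexity bounds make no use of this bottleneck. We ask how much it is worth. For smooth nonconvex losses and a quadratic penalty of weight $\mu\le 1$, we develop a method with convex subproblems that finds an $\epsilon$-stationary point using
$$\tilde O\Big(\epsilon^{-2}\big(\sqrt n+n\min\{1,p\epsilon^2/\mu\}^{1/4}\big)\Big)$$
evaluations of the losses. We prove a matching lower bound for all randomized algorithms once $p$ and $\epsilon^{-2}$ exceed a constant times $\log n$. Thus, for large $n$, the optimal number of passes over the losses is $\tilde\Theta(\min\{(p/\mu)^{1/4}\epsilon^{-3/2},\epsilon^{-2}\})$.

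## 1 Introduction

Compositional minimax problems arise when a model must be robust to reweighting of its losses and each loss is itself a function of an average. [Gao *et al.*, 2021] introduced the SCGDA method for such problems. Their leading example is the case $\mu=1$ of

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}\ \sum_{i=1}^n\Big(y_if_i(g(x))-\mu\big(y_i-\tfrac1n\big)^2\Big),\tag{1}$$

where $\mathcal Y$ is the probability simplex and $g=\frac1m\sum_jg_j$ maps $\mathbb R^d$ to $\mathbb R^p$.

The distinctive feature of Eq. (1) is that all $n$ losses share $g$. However large $d$ and $n$ are, the adversary's best response depends on only $p$ numbers. This suggests a question: *does a narrow inner map reduce the number of times the losses must be evaluated, and by how much?*

Known results do not answer it. SCGDA needs $O(\kappa^4/\epsilon^4)$ samples, but the condition number $\kappa$ of Eq. (1) can be of order $\sqrt n/\mu$ even when $p=1$. The best bound we know of is $\tilde O(n\epsilon^{-2})$, from the full-batch prox-linear method [Drusvyatskiy and Paquette, 2019]. It does not improve as $p$ decreases.

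We answer the question up to a logarithmic factor. Let

$$Q=\epsilon^{-2}\Big(\sqrt n+n\min\{1,p\epsilon^2/\mu\}^{1/4}\Big).\tag{2}$$

Our contributions are the following.

- We give a method that uses $\tilde O(Q)$ evaluations of the $f_i$. It recursively tracks an entire convex model of the objective, and the error of this model is governed by $p$.
- We prove that $\Omega(Q)$ evaluations are necessary when $\min\{p,\epsilon^{-2}\}\gtrsim\log n$, even if evaluations of $g$ are exponentially cheap.
- Together, these bounds identify three regimes. If $p\le\mu/(n\epsilon)^2$, the problem costs no more than minimizing a plain average. If $p\ge\mu/\epsilon^2$, full-batch methods are optimal. In between, the cost grows as $p^{1/4}$.

## 2 Related Works

**Compositional minimax problem.** After SCGDA, [Liu *et al.*, 2023] obtained $O(\kappa^3/\epsilon^3)$ by variance reduction, and [Deng *et al.*, 2024] treated further forms of composition. Bounds for general finite-sum minimax problems [Luo *et al.*, 2020; Zhou, 2026] and for variance-reduced prox-linear methods [Zhang and Xiao, 2022] scale with the smoothness of the summands. That constant is of order $n$ when Eq. (1) is written as an average over $i$, so these bounds do not improve on $n\epsilon^{-2}$.

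**Distributionally robust optimization.** The bounds of [Levy *et al.*, 2020; Jin *et al.*, 2021] are free of $n$, but they grow with the inverse of the $\chi^2$ penalty coefficient, which is $\mu/n$ here. The closest work is [Carmon *et al.*, 2021; Carmon and Hausler, 2022], which obtains $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$ for convex losses. Like the latter paper, we use a scalar dual threshold and sample according to the adversary's weights at a reference point. Our recursion follows SARAH and SPIDER [Nguyen *et al.*, 2017; Fang *et al.*, 2018]. We absorb sampling error into curvature as in the offset argument of [Liang *et al.*, 2015].

**Lower bounds.** We use the chain principle of [Carmon *et al.*, 2020; Arjevani *et al.*, 2023]. For averages of individually smooth functions in unrestricted dimension, [Peng *et al.*, 2026] proved an $\Omega(\sqrt n\epsilon^{-2})$ bound. Our construction for the $\sqrt n$ term also spreads a weak signal over all components. Our additional constraint is that the components have only $p$ arguments, far fewer than the length of the chain.

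## 3 Compositional Model Tracking Method

An *outer call* returns $f_i(u)$ and $\nabla f_i(u)$ for a chosen pair $(i,u)$. An *inner call* returns $g(x)$ and $\nabla g(x)$. The letters $c,C$ denote positive absolute constants whose values may change.

For $b\in\mathbb R^n$, define
$$H(b)=\max_{y\in\mathcal Y}\ \langle y,b\rangle-\mu\|y\|^2,\qquad A(b,\tau)=\tau+\sum_i\phi(b_i-\tau),\qquad \phi(a)=\frac{a_+^2}{4\mu}.$$
Up to an additive constant, the primal function of Eq. (1) is $\Phi(x)=H(f(g(x)))$, where $f=(f_1,\dots,f_n)$. For $y\ge0$ we have $\phi(a)\ge ya-\mu y^2+\mu(\phi'(a)-y)^2$. Summing over coordinates gives

$$A(b,\tau)\ge\langle y,b\rangle-\mu\|y\|^2+\mu\|\phi'(b-\tau)-y\|^2\qquad(y\in\mathcal Y).\tag{3}$$

Let $\tau(b)$ solve $\sum_i\phi'(b_i-\tau)=1$. Then $H(b)=A(b,\tau(b))=\min_\tau A(b,\tau)$, and $\nabla H(b)=\phi'(b-\tau(b))$ is the adversary's best response. Both $H$ and $\tau(\cdot)$ are monotone and commute with adding a constant, so both are 1-Lipschitz in $\|\cdot\|_\infty$. By strong concavity, $\nabla H$ is $1/(2\mu)$-Lipschitz.

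The method runs in epochs of $q$ steps, each of length at most $\rho$. Within an epoch, write $u_s=g(x_s)$ and
$$\ell_i^s(u)=f_i(u_s)+\langle\nabla f_i(u_s),u-u_s\rangle.$$
At step $t$ we would like to minimize the convex model $M_t(v)=A(\ell^t(u),\tau)$ over $v=(u,\tau)$. Forming it would cost $n$ calls, so we telescope it. For $s\le t$ and a shift $\delta>0$, let
$$a_i^s(v)=\ell_i^s(u)-(t-s)\delta-\tau,\qquad e_i^s(u)=\ell_i^s(u)-\ell_i^{s-1}(u)+\delta,$$
$$\bar y_i^s(v)=\int_0^1\phi'\big((1-\theta)a_i^{s-1}(v)+\theta a_i^s(v)\big)\,d\theta .$$
Since $e_i^s=a_i^s-a_i^{s-1}$,

$$M_t(v)=\tau+\sum_i\phi(a_i^0(v))+\sum_{s=1}^t\sum_i e_i^s(u)\,\bar y_i^s(v).\tag{4}$$

We expand each product around the current point $v_t=(u_t,\tau_t)$ and keep the part
$$T_i^s(v)=e_i^s(u_t)\big(\bar y_i^s(v)-\bar y_i^s(v_t)\big)+\big(e_i^s(u)-e_i^s(u_t)\big)\bar y_i^s(v_t).$$
If the set $S_s$ contains each $i$ independently with probability $\pi_i$, the tracked model is

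$$\hat M_t(v)=\tau+\sum_i\phi(a_i^0(v))+\sum_{s=1}^t\sum_{i\in S_s}T_i^s(v)/\pi_i.\tag{5}$$

Each $\bar y_i^s$ is convex because $\phi'$ is convex. The shift will make every $e_i^s(u_t)$ positive, so $\hat M_t$ is convex for every draw of the samples.

---

**Algorithm 1** Compositional Model Tracking

**Input:** $x_{\rm init},\rho,q,\delta,R$.

Run $R$ epochs. The first starts at $x_0=x_{\rm init}$, and each later one starts at the preceding $x_q$. In each epoch:

1. Query $g$ at $x_0$ and every $f_i$ at $u_0$. Set $\tau_0=\tau(f(u_0))$, $y^0=\nabla H(f(u_0))$ and $\pi_i=\min\{1,(1+ny_i^0)/q\}$.
2. For $t=0,\dots,q-1$:
   - If $t\ge1$, query $g$ at $x_t$, draw $S_t$, and query $f_i$ at $u_{t-1}$ and $u_t$ for $i\in S_t$.
   - Let $(x_{t+1},\hat\tau)$ minimize $\hat M_t(u_t+\nabla g(x_t)(x-x_t),\tau)$ subject to $\|x-x_t\|\le\rho$ and $|\tau-\tau_0|\le1$.
   - Set $\tau_{t+1}=\hat\tau+\rho^2$.

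**Output:** Choose $\tilde x$ uniformly among the $Rq$ iterates $x_t$ with $t<q$. Starting from $z=\tilde x$, take $O(\log(2n/(\mu\rho)))$ full-batch steps
$$z\leftarrow\arg\min_{z'}\ \Phi_z(z')+\|z'-z\|^2+2\|z'-\tilde x\|^2,$$
where $\Phi_z$ is $H$ applied to the linearization of $f\circ g$ at $z$. Return $\hat x=z$.

---

We normalize the regularity constants to one and use the operator norm for Jacobians.

**Assumption 1.** *(Smoothness) Every $\nabla f_i$ and $\nabla g$ is 1-Lipschitz.*

**Assumption 2.** *(Bounded gradient) $\|\nabla f_i\|\le1$ and $\|\nabla g\|\le1$ everywhere.*

**Assumption 3.** *(Bounded gap) $\Phi(x_{\rm init})-\inf\Phi\le1$.*

Throughout, $1\le p\le n$ and $\mu,\epsilon\in(0,1]$. The dimension $d$ is unrestricted.

**Theorem 1.** *Under Assumptions 1–3, take sufficiently small absolute constants $c_1,c_2$ and set $\rho=c_1\epsilon$, $\iota=\log(2n/(\mu\rho))$,*
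$$q=\max\Big\{1,\Big\lfloor \frac{c_2}{\sqrt\iota}\min\Big\{\sqrt n,\Big(\frac{\mu}{p\rho^2}\Big)^{1/4}\Big\}\Big\rfloor\Big\},\qquad \delta=1000q\rho^2,\qquad R=\Big\lceil\frac1{q\rho^2}\Big\rceil .$$
*Then Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ with $O(\sqrt\iota\,Q+n\iota)$ outer calls in expectation and $O(\epsilon^{-2}+\iota)$ inner calls.*

**Theorem 2.** *Let $n\ge2$ and $\min\{p,\epsilon^{-2}\}\ge C\log n$. Suppose a randomized algorithm achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–3. Then on some such instance its numbers of outer and inner calls satisfy*
$$\mathbb E\big[N_{\rm out}+e^{-c\min\{p,\epsilon^{-2}\}}N_{\rm in}\big]\ge cQ .$$

For example, let $\mu=1$, $n\ge1/\epsilon$ and $p=\Theta(\log n)$, within the range of Theorem 2. The optimal number of passes is then $\tilde\Theta(\epsilon^{-3/2})$, compared with the previous $\epsilon^{-2}$.

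One further pass gives the exact best response at $\hat x$, so the dual error in the criterion of [Gao *et al.*, 2021] is zero. If an inner call is charged $m$ evaluations, the total cost remains optimal up to logarithms whenever $m\le\epsilon^2Q$.

## 4 Convergence Analysis

Fix an epoch and condition on its starting point. Note that $q\rho\le1$ and $\|u_s-u_{s-1}\|\le\rho$. Each $f_i\circ g$ is 2-smooth, so its linearization error at distance $r$ is at most $r^2$.

Let $\mathcal V_t$ be the feasible set of pairs $v=(u,\tau)$ at step $t$. For $\|u-u_t\|\le\rho$ we have $|\ell_i^s(u)-\ell_i^{s-1}(u)|\le\rho^2/2+q\rho^2$. Hence

$$\delta/2\le e_i^s(u)\le3\delta/2,\qquad |e_i^s(u)-e_i^s(u_t)|\le\rho^2.\tag{6}$$

Let $v^*=(u^*,\tau^*)$ minimize $M_t$ on $\mathcal V_t$, with value $M_t^*$. Write
$$y(v)=\phi'(\ell^t(u)-\tau),\qquad y^*=y(v^*),\qquad y^t=y(v_t).$$

**Lemma 1.** *We have $y^*\in\mathcal Y$. For every feasible $u$ and every real $\tau$,*
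$$\langle y^*,\ell^t(u)\rangle-\mu\|y^*\|^2\ge M_t^*,\qquad \mu\|y(v)-y^*\|^2\le M_t(v)-M_t^*.$$

*Proof.* Since $\|\ell^t(u)-f(u_0)\|_\infty\le q\rho\le1$, the threshold $\tau(\ell^t(u))$ is feasible. So $u^*$ minimizes $H(\ell^t(\cdot))$ and $y^*=\nabla H(\ell^t(u^*))$. First-order optimality gives the first inequality, and Eq. (3) then gives the second. □

The next lemma is the main estimate. It bounds the error of the tracked model by a small fraction of the curvature that the adversary supplies. Define
$$\mathrm{Err}_t(v)=\hat M_t(v)-\hat M_t(v_t)-M_t(v)+M_t(v_t),\qquad D^2=\mu\|y(v)-y^*\|^2+\mu\|y^t-y^*\|^2.$$

**Lemma 2.** *With probability at least $1-\rho^4$, for all $t<q$ and $v\in\mathcal V_t$,*

$$|\mathrm{Err}_t(v)|\le\frac1{20}\Big(D^2+\frac{\mu\|y^t-y^0\|^2}{q^2}\Big)+C\rho^2.\tag{7}$$

*Proof.* The error vanishes at $t=0$, so assume $q\ge2$. Let $\xi_i^s=\mathbf 1[i\in S_s]/\pi_i-1$, and let $\Delta$ denote the value at $v$ minus the value at $v_t$. Put
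$$R_i^s=e_i^s(u_t)\,\Delta\bar y_i^s+\Delta e_i^s\,\big(\bar y_i^s(v_t)-y_i^0\big).$$
By Eqs. (4) and (5),

$$\mathrm{Err}_t(v)=-\sum_{s,i}\Delta e_i^s\,\Delta\bar y_i^s+\sum_{s,i}\xi_i^sy_i^0\,\Delta e_i^s+\sum_{s,i}\xi_i^sR_i^s.\tag{8}$$

*Old weights.* Parametrize $(s,\theta)$ by $\omega=t-s+1-\theta\in[0,t]$. The integrand of $\bar y_i^s$ is $Y_i^\omega(v)=\phi'(a_i^t(v)-E_i^\omega(u))$, where $E_i^\omega$ is a nonnegative combination of increments with total weight $\omega$. By Eq. (6), $E_i^\omega\in[\omega\delta/2,3\omega\delta/2]$ and $|\Delta E_i^\omega|\le\omega\rho^2$. Set
$$W_i=\min\{q,\ 4\mu\max\{y_i(v),y_i^t\}/\delta\}.$$
For $\omega\ge W_i$, the integrand vanishes at both $v$ and $v_t$. Using $(a-E)_+=(a_+-E)_+$ for $E\ge0$, we obtain

$$|\Delta Y_i^\omega|\le\big(|\Delta y_i|+\rho^2W_i/\mu\big)\mathbf 1[\omega<W_i],\qquad |Y_i^\omega(v_t)-y_i^t|\le\delta W_i/\mu.\tag{9}$$

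Because $y^*\in\mathcal Y$, we have $\sum_i\min\{y_i^*,r\}^2\le r$ for every $r>0$. Taking $r=q\delta/(4\mu)$ gives

$$\varpi:=\frac{\rho^2\|W\|}{\sqrt\mu}\le2\rho^2\sqrt{q/\delta}+\frac{4\sqrt2\rho^2D}{\delta}\le\rho+0.006D.\tag{10}$$

Also, $\sqrt\mu\|\Delta y\|\le\sqrt2D$.

*First sum.* Integrating Eq. (9) over $\omega$ bounds its absolute value by
$$\rho^2\sum_iW_i\big(|\Delta y_i|+\rho^2W_i/\mu\big)\le\sqrt2D\varpi+\varpi^2\le D^2/40+C\rho^2.$$

*Second sum.* This equals $\langle\zeta_t,u-u_t\rangle$, where
$$\zeta_t=\sum_{s\le t}\sum_i\xi_i^sy_i^0\big(\nabla f_i(u_s)-\nabla f_i(u_{s-1})\big).$$
We use the following inequality of [Pinelis, 1994]. A Hilbert-space martingale started at zero, with increments bounded by $a$ and total conditional variance at most $V$, reaches norm $z$ with probability at most $2\exp(-z^2/(2V+2az/3))$.

Terms with $\pi_i=1$ vanish, so $a=\rho q/n$ and $V=\rho^2q^2/n$ are valid. Since $q^2\iota\le n$, we get $\max_t\|\zeta_t\|\le C\rho$ with probability at least $1-\rho^4/3$. The second sum is then at most $C\rho^2$ in absolute value.

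*Third sum.* Fix $t$. Replace $(v,v_t)$ in the definition of $R_i^s$ by a deterministic pair $(v,v')$ from the region $\|u-u_0\|\le1$, $|\tau-\tau_0|\le2$. Then $R_i^s$ is determined before $S_s$ is drawn. With $\lambda=p\iota/\rho^2$, define
$$Z^\pm=\pm\sum_{s,i}\xi_i^sR_i^s-\frac\lambda2\sum_{s,i}\big((\xi_i^s)^2+\mathbb E(\xi_i^s)^2\big)(R_i^s)^2.$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied to one term at a time as in [Bercu and Touati, 2008], gives $\mathbb Ee^{\lambda Z^\pm}\le1$.

On the stated region, $Z^\pm$ is Lipschitz in $(v,v')$ with a deterministic constant $(2n/(\mu\rho))^C$. The pair has only $2p+2$ coordinates, so a net of size $e^{Cp\iota}$ determines $Z^\pm$ to within $\rho^2$. By Markov's inequality and a union bound, with probability at least $1-\rho^4/3$ we have $Z^\pm\le C\rho^2$ for all $t$ and all pairs. This includes the random pair $(v,v_t)$.

Next, $q\pi_i\ge1$. By Chernoff's bound, with probability at least $1-\rho^4/3$, every $i$ is sampled at most $C\iota q\pi_i$ times in the epoch. On that event,
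$$\sum_s\big((\xi_i^s)^2+\mathbb E(\xi_i^s)^2\big)\le C\iota q^2 .$$
Eqs. (6) and (9) give, for every $s$,
$$|R_i^s|\le\bar R_i:=C\delta\big(|\Delta y_i|+\rho^2W_i/\mu\big)+\rho^2|y_i^t-y_i^0| .$$
By Eq. (10), the absolute value of the third sum is therefore at most
$$C\rho^2+C\lambda\iota q^2\|\bar R\|^2\le C\rho^2+\frac{Cp\iota^2q^4\rho^2}{\mu}\Big(D^2+\rho^2+\frac{\mu\|y^t-y^0\|^2}{q^2}\Big).$$
The fraction in front is at most $Cc_2^4\le1/40$. Adding the three bounds proves Eq. (7). □

The last lemma converts a small model decrease into a small gradient.

**Lemma 3.** *If $\Phi(\tilde x)-\min_{\|z-\tilde x\|\le\rho}\Phi_{\tilde x}(z)\le G$, then $\|\nabla\Phi(\hat x)\|\le4\rho+4G/\rho+\epsilon/4$.*

*Proof.* The function $\Psi=\Phi+2\|\cdot-\tilde x\|^2$ is 2-strongly convex. Let $\bar x$ be its minimizer and $r=\|\bar x-\tilde x\|$. If $r>\rho$, convexity of $\Phi_{\tilde x}$ gives
$$\Phi(\tilde x)\ge\Phi(\bar x)+2r^2\ge\Phi_{\tilde x}(\bar x)+r^2\ge\Phi(\tilde x)-Gr/\rho+r^2 .$$
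So in all cases $\|\nabla\Phi(\bar x)\|=4r\le4\rho+4G/\rho$.

Each output step satisfies $\Psi(z^+)\le\min_{z'}\{\Psi(z')+2\|z'-z\|^2\}$. Take $z'=z+(\bar x-z)/4$ and use $\|z-\bar x\|^2\le\Psi(z)-\Psi(\bar x)$. This shows that the gap contracts by $7/8$. The initial gap is at most $1/8$, and $\nabla\Phi$ is $(2+n/(2\mu))$-Lipschitz. Hence $O(\iota)$ steps give $\|\nabla\Phi(\hat x)-\nabla\Phi(\bar x)\|\le\epsilon/4$. □

*Proof of Theorem 1.* Define the Lyapunov function $P_t=A(f(u_t),\tau_t)$. Then $P_t\ge\Phi(x_t)$, with equality at $t=0$. Let $\hat v$ be the point of $\mathcal V_t$ chosen by the algorithm, and set
$$G_t=P_t-M_t^*,\qquad o_t=M_t(\hat v)-M_t^*.$$
The linearization error is at most $\rho^2$, and the threshold is raised by $\rho^2$. Therefore

$$P_{t+1}\le M_t(\hat v)+\rho^2=P_t-G_t+o_t+\rho^2.\tag{11}$$

Lemma 1 gives $\mu\|y^t-y^*\|^2\le G_t$. Together with Eqs. (3) and (11), it also gives
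$$\mu\|y^{t+1}-y^*\|^2\le P_{t+1}-(M_t^*-\rho^2)\le o_t+2\rho^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\mu\|y^t-y^0\|^2\le2q\sum_{s<q}(G_s+o_s+2\rho^2).$$

Since $\hat v$ minimizes $\hat M_t$, we have $o_t\le|\mathrm{Err}_t(\hat v)|+|\mathrm{Err}_t(v^*)|$. At these two points, $D^2$ is at most $o_t+G_t$ and $G_t$ respectively. Lemma 2 yields
$$o_t\le\frac{o_t+2G_t}{20}+\frac1{5q}\sum_{s<q}(G_s+o_s)+C\rho^2 .$$
Summing over $t$ gives $\sum_to_t\le0.4\sum_tG_t+Cq\rho^2$. By Eq. (11),
$$\Phi(x_q)\le\Phi(x_0)-0.6\sum_{t<q}G_t+Cq\rho^2 .$$

With probability at least $1-R\rho^4\ge1-2\rho^2$, this holds in every epoch. Since $Rq\ge\rho^{-2}$, the average of all the $G_t$ is then at most $C\rho^2$. On the complementary event we use $\|\nabla\Phi\|\le1$. Lemma 3 gives $\mathbb E\|\nabla\Phi(\hat x)\|\le C\rho+\epsilon/4\le\epsilon$.

Finally, $\sum_i\pi_i\le2n/q$, so an epoch uses at most $5n$ outer calls in expectation and $q$ inner calls. As $nR=O(\sqrt\iota\,Q)$, the stated counts follow. □

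## 5 Lower Bound

We place a chain of $T$ gates inside $g$. Gate $t$ opens only when a short vector $w$ points along a secret direction $\beta^t$. The losses push $w$ in that direction, but identifying it requires order $n$ outer calls. A scalar $v$ tells the losses which gate is current, so the same few coordinates serve every gate.

Notation in this section is local. We work in rescaled units, with
$$\Theta=c_3\epsilon^{-2},\qquad \Lambda=\mu\Theta,\qquad k=\lfloor\min\{p/4,\Theta\}\rfloor,\qquad B=75,\qquad T=\lfloor c_4\Theta/q\rfloor .$$
Here $H$ has penalty weight $\Lambda$ in place of $\mu$, and $q\in[1,C\Theta^{1/4}]$ is specified below. The hypothesis of Theorem 2 lets us assume that $\Theta$ and $k$ are large and that $e^{k/64}\ge n$.

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$N(z)=\sqrt{1+\|z\|^2},\qquad \chi_t(v)=\Gamma(2-|v-4qt|/q)\quad(1\le t\le T).$$
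At most one $\chi_t$ is nonzero at any $v$, and all vanish at $v=0$.

**The losses.** We use two families of functions $b_i(v,w)$ on $\mathbb R\times\mathbb R^k$. In both, the secrets for different $t$ are independent. Write $E(v,w)=H(b(v,w))$.

*Family I.* Let $a=\sqrt{\max\{\Lambda,k\}}$, $q=(a^2/k)^{1/4}$ and $\delta=Bq^2=Ba/\sqrt k$. Form $k$ groups, each consisting of $s=\lfloor n/(4k)\rfloor$ pairs of indices. The two indices of a pair have signs $\varsigma_i=+1$ and $\varsigma_i=-1$. For each $t$, mark one uniformly random index in every group. For $i$ in group $j$, set
$$b_i(v,w)=-\delta-a\varsigma_iw_j+2\delta\sum_t\chi_t(v)\,\mathbf 1[i\text{ is marked for }t].$$
The remaining $n_0\ge n/2$ indices have the constant value $b_i=2\Lambda/n_0$. Let $\beta^t$ be the vector of marked signs divided by $\sqrt k$.

*Family II*, used only if $n^2B^2\le8\Lambda$. Let $q=(B+1)\sqrt n$. Draw $\alpha_1^t,\dots,\alpha_n^t$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and put $\beta^t=n^{-1/2}\sum_i\alpha_i^t$. Condition on $0.9\le\|\beta^t\|\le2$. This event has probability at least $1/2$, because $\|\beta^t\|^2$ has mean one and variance at most $2/k$. Set
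$$b_i(v,w)=-\sqrt n\sum_t\chi_t(v)\langle\alpha_i^t,\psi(w)\rangle,\qquad \psi(w)=\frac{w}{\|w\|}\int_0^{\|w\|}\Gamma(2-r/q)\,dr .$$
The map $\psi$ is the identity for $\|w\|\le q$. It satisfies $\|\psi\|\le2q$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le C/q$.

**The chain.** Let $x=(z^1,\dots,z^T,v,w)$ with $z^t\in\mathbb R^D$ and $x_{\rm init}=0$. Draw independent uniform indices $j_t\in[D]$. Define
$$s_t=z^t_{j_t}-\tfrac12N(z^t),\qquad r_t(w)=\langle\beta^t,w\rangle-\tfrac12N(w),\qquad P_t=\Gamma\big((s_t-1)/q\big),$$
with $P_0=1$ and $P_{T+1}=0$. The opening of gate $t$ is
$$O_t=P_{t+1}+P_{t-1}\,\chi_t(v)\,\Gamma(r_t(w)).$$
We also need the functions
$$S(s)=\int_0^s\Gamma(r)\Gamma(q+2-r)\,dr,\qquad \sigma(s)=10(1+\tanh s),$$
$$U(v)=\int_0^v\big(2\Gamma(r-4q)-1\big)dr,\qquad U_t(v)=\int_0^v\big(\Gamma(r-4qt)-\Gamma(r-4q(t+1))\big)dr,$$
$$J(w)=\tfrac34N(w)+K_1\int_0^{\|w\|}\Gamma(r-B)\,dr .$$
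Note that $S'=1$ on $[1,q+1]$, $\sigma'\ge4$ on $[-1,1]$, $0\le U_t\le4q$, and $J$ is convex. Finally, let

$$h(x)=\sum_{t=1}^T\big[N(z^t)-4S(s_t)-O_t\sigma(s_t)\big]+K_2\Big[U(v)-2\sum_{t<T}P_tU_t(v)\Big]+J(w),\tag{12}$$

and $\bar\Phi=h+E$. The absolute constants $K_1$ and then $K_2$ are chosen sufficiently large below.

**Lemma 4.** *For suitable $c_3,c_4$, a rescaling of $\bar\Phi$ is an instance of Eq. (1) satisfying Assumptions 1–3. The rescaling multiplies gradients by $100\epsilon$.*

*Proof.* The first two derivatives of $P_t$ are $O(1/q)$, which compensates for $U_t\le4q$. Hence $h$ has an $O(1)$ gradient in each block. Its Hessian in $z$ is block tridiagonal with bounded blocks, and at any point $(v,w)$ is coupled to only $O(1)$ blocks.

In Family I we have $\delta/q^2=B$ and $a\le\sqrt\Theta$. In Family II we have $\sqrt n\le q\le C\sqrt\Theta$. It follows that $h$ and every $b_i$ are $C_0$-smooth and $C_0\sqrt\Theta$-Lipschitz, for an absolute $C_0\ge1$ independent of $c_3$.

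In Family I, $E\ge\Lambda/n_0$, with equality whenever all the grouped $b_i$ are nonpositive. This includes the origin. In Family II, uniform weights give $E\ge E(0,0)-4q$. Thus $\bar\Phi(0)-\inf\bar\Phi\le CTq\le\Theta$ for small $c_4$.

Let $\ell=8C_0/\sqrt\Theta$, $\tilde h=h(\cdot/\ell)/\Theta$ and $\tilde b_i=b_i(\cdot/\ell)/\Theta$. These functions are $1/8$-Lipschitz and $1/8$-smooth. Define
$$g(x)=(2\tilde h(x),v/2,w/2,0)\in\mathbb R^p,\qquad f_i(u)=u_1/2+\tilde b_i(2u_2,\dots,2u_{k+2}).$$
Then $\Phi=\bar\Phi(\cdot/\ell)/\Theta$ and Assumptions 1–3 hold. Taking $c_3=(800C_0)^{-2}$ gives $1/(\ell\Theta)=100\epsilon$. □

We next show that the losses steer $w$ while exerting only a bounded force on $v$.

**Lemma 5.** *Suppose $\|\nabla_w\bar\Phi\|\le1$. Then $|\partial_vE|\le C$, with $C$ independent of $K_2$. If also $\chi_t(v)=1$, then for $w^\circ=B\beta^t/\|\beta^t\|$,*

$$\langle\nabla_wE,w-w^\circ\rangle\ge\langle\beta^t,w^\circ-w\rangle-2.\tag{13}$$

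*Proof.* If every $\chi_t(v)$ vanishes, then $\partial_vE=0$. Otherwise, let $t$ be the index with $\chi_t(v)>0$.

*Family I.* Let $y=\nabla H(b)$. The constant indices carry total weight at most one, so the threshold is nonnegative. Hence $y_i>0$ requires $b_i>0$.

A marked index $i$ and any index $i'$ of opposite sign in the same group $j$ satisfy $b_i+b_{i'}\le0$. They cannot both have positive weight, so $y_i\le|\partial_{w_j}E|/a$. Since $\|\nabla_wE\|\le1+\|\nabla_wh\|\le C$, the marked indices carry total weight at most $C\sqrt k/a$. Therefore $|\partial_vE|\le C\delta\sqrt k/(aq)\le C$.

Now let $\chi_t(v)=1$. At $w^\circ$ all grouped $b_i$ are nonpositive, so $E(v,w^\circ)=\Lambda/n_0$. At $w$, put weight $\theta=1/(a\sqrt k)\le1/k$ on each marked index and spread the rest evenly over the constant indices. This gives
$$E(v,w)\ge B-\langle\beta^t,w\rangle-\Lambda k\theta^2+\frac\Lambda{n_0}(1-k^2\theta^2)\ge E(v,w^\circ)+\langle\beta^t,w^\circ-w\rangle-2 .$$
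Convexity of $E$ in $w$ yields Eq. (13).

*Family II.* Since $H$ is convex and $\nabla H(0)$ is uniform, the radial derivative of $E$ in $w$ is at least $-\|\beta^t\|\ge-2$. The gates contribute $O(1)$ to $\nabla_wh$, whereas $J$ has radial derivative at least $K_1$ for $\|w\|\ge B+1$. For large $K_1$, the hypothesis therefore forces $\|w\|<B+1$.

On that ball, $|\partial_vb_i|\le C\sqrt n/q\le C$, and $E$ is convex in $w$. If $\chi_t(v)=1$, convexity and smoothness of $H$ give
$$E(v,w)\ge H(0)-\langle\beta^t,w\rangle,\qquad E(v,w^\circ)\le H(0)-\langle\beta^t,w^\circ\rangle+\frac{n^2B^2}{4\Lambda}.$$
The last term is at most $2$, and Eq. (13) follows. □

**Lemma 6.** *If $\|\nabla\bar\Phi(x)\|<1/10$, then $s_T>0$.*

*Proof.* Apart from $N(z^t)$, every term of Eq. (12) is nonincreasing in $s_t$. Thus
$$\nabla_{z^t}\bar\Phi=\nabla N(z^t)-\nu_t\nabla s_t,\qquad \nu_t\ge4S'(s_t)+O_t\sigma'(s_t)\ge0 .$$
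Coordinate $j_t$ of this gradient is at most $1-\nu_t/2$, so $\nu_t<4$.

If $s_t<-1$, then $\|z^t\|>1/4$ and $\langle z^t,\nabla s_t\rangle=s_t+1/(2N(z^t))<0$. The radial derivative in $z^t$ would then exceed $1/5$, which is impossible. So for every $t$, one of the following holds:

- $s_t>q+1$ and $P_t=1$;
- $s_t\in[-1,1)$, $P_t=0$ and $O_t<1$.

In particular, $P_{t+1}=1$ implies $P_t=1$.

Suppose $P_T=0$, and let $t$ be the first index with $P_t=0$. The $K_2$ term has $v$-derivative $K_2(2\Gamma(v-4qt)-1)$. By Lemma 5, all other terms contribute $O(1)$. For large $K_2$ we conclude that $4qt<v<4qt+1$, so $\chi_t(v)=1$.

Since $O_t<1$, we have $r_t(w)<1<r_t(w^\circ)$. Moreover, $\nabla_wh=\nabla J-\nu\nabla r_t$ for some $\nu\ge0$. Concavity of $r_t$ gives $\langle\nabla r_t(w),w-w^\circ\rangle\le0$. By Eq. (13) and convexity of $J$,
$$\begin{aligned}\langle\nabla_w\bar\Phi,w-w^\circ\rangle&\ge0.9B-\big(1+\tfrac12N(w)\big)-2+\tfrac34N(w)-\tfrac34(B+1)\\&=\tfrac1{10}B+\tfrac14N(w)\ \ge\ \tfrac1{10}\|w-w^\circ\| .\end{aligned}$$
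This contradicts the hypothesis. □

*Proof of Theorem 2.* Charge $1$ for an outer call and $e^{-k/64}$ for an inner call. Let $M=n/5000$. First consider an algorithm whose total cost never exceeds $TM/2$.

*An idealized run.* The run starts in stage $1$. In stage $t$, inner calls are answered with $S(s_\tau)$ and $P_\tau$ replaced by zero for all $\tau\ge t$. The stage ends at the first inner call with $r_t(w)>0$. Before that call, the inner answers depend only on $j_\tau$ and $\beta^\tau$ with $\tau<t$. Outer calls are always answered truthfully.

Call an inner query or an output made in stage $t$ *lucky* if $s_\tau>0$ for some $\tau\ge t$. Without lucky queries, the idealized and actual runs coincide. The run does not depend on $j_\tau$ before stage $\tau$ ends, and at most three coordinates of any $z$ exceed $N(z)/2$. So each point is lucky with probability at most $3T/D$. The number of calls is bounded, so for large $D$ the probability of any lucky point is at most $0.1$.

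*Each stage is expensive.* Assign to $t$ the inner calls of stage $t$ and all outer calls with $\chi_t(v)>0$, whenever they are made. No call is assigned twice. Call stage $t$ *cheap* if it ends while the cost assigned to $t$ is at most $M$. We claim that this has probability at most $1/4$.

Condition on the algorithm's randomness and on the whole instance except secret $t$. Consider the run in which every inner call of stage $t$ is answered as if $r_t\le0$, stopped before the cost assigned to $t$ exceeds $M$. This run depends on secret $t$ only through at most $M$ outer answers. Write $\beta^t=\beta'+\beta''$, where $\beta'$ is the following exposed part.

- In Family I, $\beta'$ consists of the groups whose marked pair was probed. At most $2M/s$ groups have half of their pairs probed. Before a group reaches that point, a new probe finds its marked pair with probability at most $2/s$. Hence $\mathbb E\|\beta'\|^2\le4M/(sk)\le32M/n$.
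- In Family II, remove the conditioning on $\|\beta^t\|$, which costs a factor of two in probability. Let $\beta'$ be the contribution of the queried $\alpha_i^t$. Orthogonality of martingale increments gives $\mathbb E\|\beta'\|^2\le M/n$.

In both cases the unexposed signs remain independent and uniform given the answers. For each unit vector $e$, Hoeffding's inequality gives $\Pr(\langle\beta'',e\rangle>1/4)\le e^{-k/32}$. A cheap stage requires one of at most $Me^{k/64}$ inner queries to satisfy $\langle\beta^t,w\rangle>\|w\|/2$. Applying Markov's inequality to the event $\|\beta'\|>1/4$, we get
$$\Pr(t\text{ is cheap})\le2\big(512M/n+Me^{-k/64}\big)\le1026M/n\le1/4 .$$

*Conclusion.* If all stages end within the budget, at least half of them are cheap. By Markov's inequality this has probability at most $1/2$. The output therefore has $s_T\le0$ with probability at least $0.4$.

An algorithm with expected cost at most $TM/20$ exceeds the budget $TM/2$ with probability at most $0.1$. Its output thus has $s_T\le0$ with probability at least $0.3$. By Lemmas 4 and 6, its expected gradient norm is at least $3\epsilon$. Consequently, every successful algorithm has expected cost more than $TM/20\ge cn\Theta/q$ on some instance.

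For Family I, $1/q=\min\{1,k/\Lambda\}^{1/4}\ge c\min\{1,p\epsilon^2/\mu\}^{1/4}$, which gives the second term of $Q$. If $n^2B^2\le8\Lambda$, Family II gives the first term. Otherwise Family I already has $q\le\max\{1,\Lambda^{1/4}\}\le C\sqrt n$, and it gives the first term as well. □

## 6 Conclusions

We determined, up to a logarithmic factor, how the dimension of the shared inner map affects the cost of distributionally robust compositional optimization. The dimension and the strong concavity enter only through the ratio $p/\mu$, with exponent $1/4$. Two cases remain open. For $p$ below order $\log n$ the upper bound holds, but we have no matching lower bound. For $m>\epsilon^2Q$ the inner passes dominate, and we have not optimized their cost.

## References

[Arjevani *et al.*, 2023] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

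[Bercu and Touati, 2008] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

[Carmon and Hausler, 2022] Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225, 2022.

[Carmon *et al.*, 2020] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[Carmon *et al.*, 2021] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

[Deng *et al.*, 2024] Y. Deng, F. Qiao, and M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505, 2024.

[Drusvyatskiy and Paquette, 2019] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178, 2019.

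[Fang *et al.*, 2018] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[Gao *et al.*, 2021] H. Gao, X. Wang, L. Luo, and X. Shi. On the convergence of stochastic compositional gradient descent ascent method. In *IJCAI*, 2021.

[Jin *et al.*, 2021] J. Jin, B. Zhang, H. Wang, and L. Wang. Non-convex distributionally robust optimization: Non-asymptotic analysis. arXiv:2110.12459, 2021.

[Levy *et al.*, 2020] D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Liu *et al.*, 2023] J. Liu, X. Pan, J. Duan, H.-D. Li, Y. Li, and Z. Qu. Faster stochastic variance reduction methods for compositional minimax optimization. arXiv:2308.09604, 2023.

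[Luo *et al.*, 2020] L. Luo, H. Ye, Z. Huang, and T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. In *NeurIPS*, 2020.

[Nguyen *et al.*, 2017] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[Peng *et al.*, 2026] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

[Zhang and Xiao, 2022] J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Mathematical Programming*, 195, 2022.

[Zhou, 2026] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
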